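# AN OVERLAP CRITERION FOR THE IDENTIFIABILITY OF DYNAMIC NETWORKS WITH SHIFTED CONNECTING INTENSITIES

Claude

*Autonomous unpublished manuscript*

In the shape invariant dynamic stochastic block model of Zhang and Chen (2024), the connection between two nodes is delayed by the larger of two unobserved time shifts. The known sufficient conditions for identifiability require clusters to differ in the shapes of their intensities, and the shifts of every two interacting clusters to overlap. We replace them by a necessary and sufficient condition, the strong connectivity of an explicit overlap graph. The criterion applies when each cluster has enough distinct shifts and clusters with identical shapes satisfy a nondegeneracy condition. The latter holds for almost all onset times if the within-cluster intensities are nonzero. We then determine exactly which shifts are identifiable, correcting the published list. A second criterion covers arbitrary intensities when all clusters straddle a common time window. Finally, we consider one network of diverging degree $n$ and known sparsity, with independent shifts whose densities are bounded above and below on intervals. Under a separation condition, and with boundary ties excluded, the overlap graph decides whether the intensities can be estimated. When they can, a polynomial-time procedure estimates the shifts that affect the data at the rate $n^{-1/2}$, which is optimal for smooth intensities.

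*Key words and phrases.* Dynamic networks, identifiability, shape invariant models, stochastic block models.

**1. Introduction.** In a growing network, two nodes can connect only after both have become active, and activation times are often unobserved. Motivated by developing neural circuits, Zhang and Chen (2024) proposed a block model in which each connecting intensity is translated by the later of two node-specific times. Their Proposition 1 asserts identifiability under four conditions:

- (C1) Any two clusters have intensities toward some cluster that are not translates of each other.
- (C2) Any two clusters with a nonzero intensity have overlapping ranges of shifts.
- (C3) The nonzero intensities connect all clusters.
- (C4) The earliest intensity starts at time zero.

The last condition is a normalization, but the first two exclude natural situations. Condition C1 rules out clusters that differ only in how soon they connect. Condition C2 rules out interacting clusters that mature in succession, the first ending before the last begins. To our knowledge, that proposition is the only identifiability result for this model, and its authors left the theory of estimation open.

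Neighboring results do not fill these gaps. Identifiability of weighted and dynamic block models is known when nodes in a cluster share their edge distributions (Allman, Matias and Rhodes (2011), Matias and Miele (2017), Matias, Rebafka and Villers (2018)). Recovery of clusters has been studied for weighted edges (Xu, Jog and Loh (2020)) and for finitely valued nuisance variables (Esmaeili and Nosratinia (2023)). In shape invariant models, each curve carries its own shift (Bigot et al. (2013), Bigot and Gendre (2013)). Here a shift is continuous and affects only the edges to earlier nodes.

In this paper we use that last feature to separate a delay of a node from a delay of its cluster. Section 2 gives necessary and sufficient conditions for identifiability at a fixed network size, first for nondegenerate intensities and then for arbitrary intensities with a common window of shifts. Section 3 treats estimation from one sparse network with regularly distributed shifts, and Section 4 gives the algorithm. All proofs are in the Supplementary Material below.

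**2. Dynamic stochastic block model.** Let $\mathcal V=\{1,\dots,p\}$, $S^wg(t)=g(t-w)$ and $x\vee y=\max(x,y)$. A parameter $(\mathbf f,\mathbf z,\mathbf v)$ has three parts:

- memberships $z_i\in[K]$, which define nonempty clusters $\mathcal C_1,\dots,\mathcal C_K$;
- shifts $v_i\in\mathbb R$;
- a symmetric matrix of nonnegative, compactly supported functions $f_{q,k}$, not all zero, with integrals at most one.

Functions equal almost everywhere are identified. The connecting times $t_{i,j}=t_{j,i}$ are independent over pairs, with subprobability densities

$$\lambda_{i,j}=S^{v_i\vee v_j}f_{z_i,z_j},\qquad i\ne j.\tag{1}$$

The remaining mass corresponds to no edge.

A *competitor* is any parameter $(\mathbf f',\mathbf z',\mathbf v')$ with at most $K$ clusters and the same intensities (1). It need not satisfy any of our assumptions. A collection of quantities is *identifiable* if every competitor reproduces it after a relabeling of clusters and a global translation $(\mathbf f',\mathbf v')\mapsto(S^{\delta}\mathbf f',\mathbf v'-\delta)$. Imposing C4 removes the translation.

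Write $q\sim k$ if $f_{q,k}\neq0$. For nodes, write $i\sim j$ if $i\ne j$ and $z_i\sim z_j$. The *onset* of a nonzero function is the left end of its support, and $\alpha_{q,k}$ denotes the onset of $f_{q,k}$. Distinct clusters $q,r$ are *twins* if, for each $k$, $f_{q,k}$ is a translate of $f_{r,k}$, by an amount that may depend on $k$. Thus C1 says that there are no twins. A cluster $q$ and its twins form a *class*, whose size we denote by $\kappa_q$.

Let $a_q$ and $b_q$ be the smallest and largest shifts in $\mathcal C_q$. We say that $q$ *sees* $k$ if $q\sim k$ and $b_q>a_k$, where $k=q$ is allowed. The *overlap graph* $\mathcal H$ has as vertices the clusters that see some cluster. It has an arc from vertex $q$ to vertex $k$ if $q$ sees $k$ and $b_k\ge a_q$. When no range ends exactly where another begins, $\mathcal H$ is undirected and joins interacting clusters with overlapping ranges.

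ASSUMPTION 1. The true parameter satisfies the following conditions:

(A1) Each cluster $\mathcal C_q$ has more than $\kappa_q$ distinct shifts.

(A2) For each ordered pair of twins $(q,r)$, we have $q\sim r$, and the lags $e_k=\alpha_{q,k}-\alpha_{r,k}$, defined for $k\sim r$, satisfy $e_r\ne0$ and $e_k\ne e_r$ for all $k\ne r$.

THEOREM 1. *Under Assumption 1, the following statements hold.*

*(I1) The pair $(\mathbf f,\mathbf z)$ is identifiable if and only if $\mathcal H$ is strongly connected. Otherwise $\mathbf f$ itself is not identifiable.*

*(I2) If $\mathcal H$ is strongly connected, then $v_i$ is identifiable if and only if*

$$\text{there are nodes } j,l \text{ with } i\sim j\sim l \text{ and } v_j\vee v_l<v_i.\tag{2}$$

We first compare (I1) with the earlier result. Under C1, Condition A2 is vacuous and A1 asks for two distinct shifts per cluster, which C2 already forces when $f_{q,q}\ne0$. Conditions C2 and C3 make $\mathcal H$ strongly connected, but much less is enough. For instance, three mutually interacting clusters with ranges $[0,2]$, $[1,4]$ and $[3,5]$ violate C2 and have a connected overlap graph.

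Condition C1 can also fail for every pair of clusters. If all $f_{q,q}$ are nonzero, then, whatever the shapes, A2 excludes only finitely many hyperplanes of onsets. In that case Theorem 1 settles identifiability for almost all onsets and every configuration with $K+1$ distinct shifts per cluster. It covers, for example, the pure latency model with $f_{q,q}=g$ and $f_{q,k}=S^wg$ for $q\ne k$, where $w\ne0$.

Statement (I2) sharpens and corrects (P2) of Zhang and Chen (2024). Suppose that no $f_{q,k}$ vanishes and the shifts are distinct. Their exceptional set then consists of the earliest node of each cluster. By (I2), the unidentifiable shifts are exactly the two earliest in the whole network. The second of these can lie outside their set: for $K=1$, the vectors $(1,2,3)$ and $(2,1,3)$ give the same intensities.

REMARK 1. Neither part of Assumption 1 can be deleted.

For A1, let only $f_{1,2}$ and $f_{2,3}$ be nonzero, with different shapes, and let the three clusters have shifts $(1,4)$, $(2,2)$, $(1,4)$. Conditions C1–C3 hold. Yet the shifts $(2,4)$, $(1,1)$, $(2+\varepsilon,4+\varepsilon)$ with $f'_{2,3}=S^{-\varepsilon}f_{2,3}$ give a competitor.

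For A2, let $K=2$, let all shapes agree, and let $(\alpha_{1,1},\alpha_{1,2},\alpha_{2,2})=(2,1,0)$. Let $\mathcal C_1$ precede $\mathcal C_2$, except for one node that is last of all. Then $\mathcal H$ is connected, but moving that node to $\mathcal C_2$ and adding one to its shift preserves (1).

The second example relies on an overlap created by a single node. With a thicker overlap, no nondegeneracy is needed.

THEOREM 2. *Suppose that, for some $\tau_1\le\tau_2$, every cluster has a shift below $\tau_1$, a shift in $[\tau_1,\tau_2]$, and more than $K$ distinct shifts above $\tau_2$. Then $\mathbf f$ is identifiable if and only if its rows are distinct and the clusters with nonzero rows are connected under $\sim$.*

*In that case $z_i$ is identifiable, jointly with $\mathbf f$, for all nodes $i$ that satisfy at least one of the following:*

*(a) There are no $r\ne z_i$ and $w\in\mathbb R$ such that $f_{z_i,k}=S^wf_{r,k}$ for all $k$.*

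*(b) There are nodes $j,l$ with $i\sim j\sim l$ and $v_i<v_j<v_l$.*

*For these nodes, $v_i$ is identifiable if and only if (2) holds.*

Distinct rows are necessary even in a block model without shifts. Suppose, in the setting of Theorem 2, that the rows are distinct, no $f_{q,k}$ vanishes and the shifts are distinct. Then everything is identifiable except the two earliest shifts and, possibly, the memberships and shifts of the two latest nodes.

**3. Estimation procedure.** Identifiability concerns the law of the network, whereas each $t_{i,j}$ is observed at most once. We now show that the overlap graph also governs what one network reveals. Call $x_i=(z_i,v_i)$ the *type* of node $i$. For types $x=(q,v)$ and $y=(k,u)$, put $\lambda_{x,y}=S^{v\vee u}f_{q,k}$.

ASSUMPTION 2. The unknown quantities $K$, $\mathbf f$ and $\nu$ are fixed as $p\to\infty$, and the following conditions hold:

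(B1) The types are independent with law $\nu$ on $\mathcal X=\bigcup_q\{q\}\times[a_q,b_q]$. Here $0\le a_q<b_q\le T/2$ and $b_q\ne a_k$ for all $q,k$. The density of $\nu$ is bounded above and away from zero on $\mathcal X$.

(B2) Each $f_{q,k}$ is square integrable and supported in $[0,T/2]$. Given the types, the connecting times are independent with subprobability densities $\rho\lambda_{x_i,x_j}$. Both $T$ and $\rho=\rho_p\in(0,1]$ are known, and $n\equiv p\rho\to\infty$.

(B3) For any types $x,x'$ from different clusters, $\lambda_{x,y}\ne\lambda_{x',y}$ for some $y\in\mathcal X$.

Condition B3 follows from A2, and hence from C1. Indeed, if $(q,v)$ and $(r,v')$ violate it and $v\le v'$, then $q$ and $r$ are twins, and $y=(r,b_r)$ gives $e_r=0$. It also holds for any $\mathbf f$ with distinct rows if all $b_q$ coincide, as one sees by taking $y=(k,b_k)$.

Define $\mathcal H$ from the intervals in B1, and let

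$$\mathcal V_+=\{i: v_i>a_k\text{ for some }k\sim z_i\}.$$

A shift outside $\mathcal V_+$ is masked on every edge.

THEOREM 3. *Under Assumption 2, the following statements hold.*

*(E1) Suppose that $\mathcal H$ is connected. With probability tending to one, the polynomial-time algorithm of Section 4 finds $K$ clusters and, after relabeling, misclassifies at most $pe^{-cn}$ nodes, where $c>0$ is a constant. Moreover, for a random global translation $\delta$,*

$$\max_{q,k}\|\hat f_{q,k}-S^{-\delta}f_{q,k}\|_1=o_P(1),\qquad \frac1p\sum_{i\in\mathcal V_+}|\hat v_i-v_i-\delta|=O_P(n^{-1/2}).\tag{3}$$

*(E2) Suppose that $\|\sqrt{f_{q,k}}-S^w\sqrt{f_{q,k}}\|_2\le C|w|$ for all $q,k,w$. Then no estimator and no choice of $\delta$ make the second quantity in (3) $o_P(n^{-1/2})$, even if $\mathbf f$, $\nu$ and $\mathbf z$ are known.*

*(E3) Suppose that $\mathcal H$ is disconnected. Then arbitrarily small translations of some ranges and some intensities preserve the law of the network for every $p$, while changing $\mathbf f$ by more than a relabeling and a global translation.*

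The degree $n$ may diverge arbitrarily slowly, and (E1) needs no smoothness. The main difficulty is that only edges to earlier nodes measure $v_i$, and the order of the nodes is unknown. We handle this by sorting and penalizing.

Call two nodes *partners* if they are joined by an edge. Given estimated clusters, fix $i\in\hat{\mathcal C}_q$ and a cluster $k$. For each partner $j\in\hat{\mathcal C}_k$ of $i$, let the *score* $\sigma_j$ be the average of $t_{j,l}$ over the partners $l\in\hat{\mathcal C}_q\setminus\{i\}$ of $j$, or zero if there are none. List these nodes $j_1,j_2,\dots$ by increasing score, breaking ties by index, and set

$$\hat u_{i,k}=\min\Big[T,\ \min_{1\le s\le n}\frac{t_{i,j_1}+\dots+t_{i,j_s}+(ns)^{1/4}}{s}\Big].\tag{4}$$

Here $s$ does not exceed the length of the list, and an empty minimum is infinite. For $q\sim k$, this statistic estimates

$$u_{i,k}=(v_i\vee a_k)+\mu_{q,k},$$

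where $\mu_{q,k}$ is the mean of the density $f_{q,k}/\|f_{q,k}\|_1$. Late partners can only bias an average upward. The minimum in (4) therefore balances bias and noise, in the spirit of Lepskii (1991).

**4. Algorithm.** Put $L=\lceil\log n\rceil$, $\eta=n^{-1/14}$ and $N_{i,j}(t)=\mathbf I(t_{i,j}\le t)$. Any quantity left undefined below is set to zero.

*Clustering step.* Split $\mathcal V$ into three nearly equal folds. For each fold, let $\mathcal W$ be its complement and $m=|\mathcal W|$. Equip arrays indexed by $\mathcal W\times[L]$ with the norm $\|g\|^2=(mL)^{-1}\sum_{j,l}g_{j,l}^2$.

1. For each $l\in[L]$, form the adjacency matrix $(N_{i,j}(lT/L))_{i,j\in\mathcal W}$. Zero the rows and columns of nodes of degree above $3n$. Take a best approximation of rank at most $\lceil\sqrt n\rceil$ in Frobenius norm, divide it by $\rho$, and truncate its entries to $[0,1]$. Let $\hat G_i$ collect the $i$th rows of these $L$ matrices.
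2. Call $\hat G_i$ *dense* if at least $\eta^4m$ nodes $j$ satisfy $\|\hat G_j-\hat G_i\|\le3\eta$. Choose a maximal set of dense arrays with mutual distances above $6\eta$, and call them *prototypes*. Link prototypes at distance at most $16\eta$.
3. Assign each node $i$ of the fold to the connected component of the prototype nearest to $Y_i=(N_{i,j}(lT/L)/\rho)_{j,l}$.

To match components across folds, label each $i\in\mathcal W$ by the prototype nearest to $\hat G_i$. Then match by majority on the intersections of the sets $\mathcal W$.

This step combines established ideas: low-rank denoising (Chatterjee (2015)), density-based clustering (Ester et al. (1996)), which Avrachenkov, Sibemberg and Van Werde (2026) apply to spectral embeddings, and nodewise refinement (Abbe and Sandon (2015), Gao et al. (2017)).

*Centering step.* Compute (4), and let $\bar u_{q,k}$ be the average of $\hat u_{i,k}$ over $\hat{\mathcal C}_q$.

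4. Declare $q\sim k$ if more than $pn/L$ edges join $\hat{\mathcal C}_q$ and $\hat{\mathcal C}_k$. Declare that $q$ sees $k$ if, in addition, the average of $|\hat u_{i,k}-\bar u_{q,k}|$ over $\hat{\mathcal C}_q$ exceeds $1/L$.
5. Let $B_q$ contain the nodes $i\in\hat{\mathcal C}_q$ with $\hat u_{i,k}\ge\bar u_{q,k}$ for all $k$ seen by $q$. If $q$ sees $k$ and $k'$, link the blocks $\{q,k\}$ and $\{q,k'\}$, and estimate $\mu_{q,k}-\mu_{q,k'}$ by the median of $\hat u_{i,k}-\hat u_{i,k'}$ over $B_q$. Set $\hat\mu=0$ on one nonzero block, and propagate these differences along a spanning tree.
6. Let $k(q)$ minimize $\bar u_{q,k}-\hat\mu_{q,k}$ over $k\sim q$. For $i\in\hat{\mathcal C}_q$, put $\hat v_i=\hat u_{i,k(q)}-\hat\mu_{q,k(q)}$.
7. Let $M_{q,k}$ count the node pairs between $\hat{\mathcal C}_q$ and $\hat{\mathcal C}_k$. Define $\hat f_{q,k}(t)$ as $L/(\rho M_{q,k})$ times the number of these pairs with $|t_{i,j}-(\hat v_i\vee\hat v_j)-t|\le1/(2L)$.

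**5. Discussion.** Under Assumption 1, the only obstruction to identifying clusters and intensities is a group of clusters that can slide in time relative to the rest. Several questions remain. We have not characterized identifiability when both Assumption 1 and the window condition of Theorem 2 fail. For the intensities we prove consistency, but not an optimal rate. Finally, Theorem 3 concerns the algorithm above, and does not analyze the least squares estimators of Zhang and Chen (2024).

## SUPPLEMENTARY MATERIAL

**S1. Proofs of Theorems 1 and 2.** Fix a competitor, and let $i_q\in\mathcal C_q$ have shift $a_q$. Call a node $j$ a *follower* if some node $j^-$, called a *predecessor*, has $z_{j^-}=z_j$, $z'_{j^-}=z'_j$ and $v_{j^-}<v_j$. In both theorems, every cluster has at least two distinct shifts. Hence, whenever $q\sim k$, at least one of the two clusters sees the other.

LEMMA 1. *Let $j$ be a follower with predecessor $j^-$, and let $i\sim j$ with $i\ne j^-$.*

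*(a) If $v_i<v_j$, then $v'_j>v'_i\vee v'_{j^-}$.*

*(b) If $v_i\ge v_j$ and $v'_j>v'_{j^-}$, then $v'_i\ge v'_j$.*

PROOF. Comparing the onsets of $\lambda_{i,j}$ and $\lambda_{i,j^-}$ gives

$$(v_i\vee v_j)-(v_i\vee v_{j^-})=(v'_i\vee v'_j)-(v'_i\vee v'_{j^-}).$$

The left side is positive in (a) and zero in (b). Both claims follow. □

LEMMA 2. *Let $i\in\mathcal C_q$ and $i'\in\mathcal C_r$, with $q\neq r$ and $z'_i=z'_{i'}$. Then $q$ and $r$ are twins. If $f_{q,k}\ne f_{r,k}$, every follower in $\mathcal C_k$ has shift at most $v_i\vee v_{i'}$.*

PROOF. Every cluster contains a node $j\notin\{i,i'\}$. Under the competitor, $\lambda_{i,j}$ and $\lambda_{i',j}$ are translates of each other. So $q$ and $r$ are twins.

If $f_{q,k}\ne f_{r,k}$, both functions are therefore nonzero. Suppose that a follower $j\in\mathcal C_k$ has $v_j>v_i\vee v_{i'}$. Apply Lemma 1(a) to those of $i,i'$ that differ from $j^-$, of which there is at least one. This gives $v'_j>v'_i\vee v'_{i'}$. Hence $\lambda_{i,j}=\lambda_{i',j}$, that is, $S^{v_j}f_{q,k}=S^{v_j}f_{r,k}$, a contradiction. □

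LEMMA 3. *Suppose that $a_q<b_q$ for all $q$. If $\mathcal H$ is strongly connected and $\mathbf z'=\mathbf z$, then $\mathbf f'=S^{-\delta}\mathbf f$ for some $\delta$. If $\mathcal H$ is not strongly connected, then $\mathbf f$ is not identifiable.*

PROOF. Let $\mathbf z'=\mathbf z$. Choose $j_q\in\mathcal C_q$ with shift $b_q$, and put $\delta_q=(v'_{i_q}\vee v'_{j_q})-b_q$. We claim that

$$f'_{q,k}=S^{-\delta_q}f_{q,k}\quad\text{whenever } q \text{ sees } k.\tag{5}$$

For $k=q$, this follows from $\lambda_{i_q,j_q}$. For $k\ne q$, Lemma 1(a) gives $v'_{j_q}>v'_{i_q}\vee v'_{i_k}$, and (5) follows from $\lambda_{j_q,i_k}$.

Consider an arc from $q$ to $k$. If $k$ sees $q$, then (5) gives $\delta_k=\delta_q$. Otherwise $b_k=a_q$, so $\lambda_{i_q,i_k}$ and $\lambda_{i_q,j_k}$ both equal $S^{a_q+\delta_q}f'_{q,k}$. Then $v'_{i_k}\vee v'_{j_k}\le a_q+\delta_q$, which means $\delta_k\le\delta_q$. Strong connectivity thus makes $\delta_q$ constant on the vertices of $\mathcal H$. Since (5) covers every nonzero block, the first claim follows.

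If $\mathcal H$ is not strongly connected, some nonempty proper set $Q$ of vertices has no entering arc. Add a small $\varepsilon>0$ to all shifts of the clusters in $Q$. Replace $f_{q,k}=f_{k,q}$ by $S^{-\varepsilon}f_{q,k}$ on each block in which a cluster $q\in Q$ sees $k$. We check that (1) is preserved.

- If $q$ and $k$ see each other, they lie both inside or both outside $Q$, and the changes cancel.
- If $q$ sees $k$ but not conversely, then $b_k\le a_q$. This inequality is strict when $k\in Q$ and $q\notin Q$, so it survives the change. The maximum in (1) is still attained in $\mathcal C_q$, and again the changes cancel.

Some nonzero block is translated. A block seen from a vertex outside $Q$ is not. Different values of $\varepsilon$ therefore give matrices that are not global translates of each other, and only finitely many can be equivalent to $\mathbf f$ under relabeling. □

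PROOF OF THEOREM 1. By Lemma 3, statement (I1) follows once we show that strong connectivity forces $\mathbf z'=\mathbf z$ after relabeling.

*Step 1: the earliest nodes have distinct labels.* By Lemma 2, no competitor label is used in two classes. Suppose that a class of $\kappa$ clusters uses at most $\kappa$ labels. By A1, each of its clusters contains a follower. Take twins $q,r$ in this class with $a_q\le a_r$. A follower in $\mathcal C_r$ has shift above $a_r$, and $f_{q,r}\ne f_{r,r}$ by A2. Lemma 2 gives $z'_{i_q}\ne z'_{i_r}$.

Thus each class uses at least as many labels as it has clusters. There are at most $K$ labels, so equality holds in every class, and the preceding argument applies to all of them. Relabel so that $z'_{i_q}=q$ for every $q$.

*Step 2: mislabeled nodes are late and few.* Suppose that $i\in\mathcal C_q$ has $z'_i=r\ne q$. Apply Lemma 2 to $i$ and $i_r$. Taking $k=r$ shows that all followers in $\mathcal C_r$ have shift at most $v_i$, and in particular $v_i>a_r$. Condition A2 for the pair $(r,q)$ also allows $k=q$, which shows that no follower in $\mathcal C_q$ is later than $i$.

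Consequently, all nodes of $\mathcal C_q$ with a given wrong label share one shift. There are at most $\kappa_q-1$ wrong labels. By A1, the correctly labeled nodes of each cluster therefore have at least two distinct shifts. Let $j_r$ now denote a latest correctly labeled node of $\mathcal C_r$. It is a follower with predecessor $i_r$.

*Step 3: a cluster whose label is misused starts before its neighbors.* With $i,q,r$ as in Step 2, we claim that

$$v_{j_r}\le a_k\quad\text{for all }k\sim r,\ k\ne r.\tag{6}$$

Suppose instead that $a_k<v_{j_r}$. By Step 2, $v_i\ge v_{j_r}>v_{i_r}\vee v_{i_k}$. Parts (a) and (b) of Lemma 1, in that order, give $v'_i\ge v'_{j_r}>v'_{i_r}\vee v'_{i_k}$. Compare the onsets of $\lambda_{i,l}$ and $\lambda_{j_r,l}$ for $l=i_k$ and for $l=i_r$. Since $z'_i=z'_{j_r}$,

$$v_i-v_{j_r}+e_k=v'_i-v'_{j_r}=v_i-v_{j_r}+e_r.$$

This contradicts A2 and proves (6).

*Step 4: no node is mislabeled.* If some node is mislabeled, choose one whose wrong label $r$ has the smallest $a_r$, and let $q$ be its true cluster. If a node of $\mathcal C_r$ had a wrong label $r'$, then (6) for $r'$ would give $a_{r'}<v_{j_{r'}}\le a_r$, against this choice. Hence $v_{j_r}=b_r$, and (6) says that $r$ sees no other cluster. By A2, the twins $q$ and $r$ have nonzero diagonal blocks, so both are vertices of $\mathcal H$. There is no path from $r$ to $q$, contradicting strong connectivity. This proves (I1).

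*Step 5: shifts.* Once $\mathbf z'=\mathbf z$ and $\mathbf f'=\mathbf f$, the requirement on a competitor is that $v'_j\vee v'_l=v_j\vee v_l$ for all $j\sim l$. Under (2),

$$v'_j\le v_j\vee v_l<v_i=v'_i\vee v'_j,$$

so $v'_i=v_i$. If (2) fails, replace $v_j$ by $v_j\vee v_i$ for every $j\sim i$, and then lower $v_i$ arbitrarily. The maxima on pairs containing $i$ are unchanged. Any other affected pair $j\sim l$ already had maximum at least $v_i$, so its maximum is unchanged too. This proves (I2). □

PROOF OF THEOREM 2. Equal rows can be merged into a competitor with fewer clusters. If the clusters with nonzero rows are disconnected, so is $\mathcal H$, and Lemma 3 applies. This proves necessity.

For sufficiency, call a node *early* if its shift is at most $\tau_2$, and *late* otherwise. By the pigeonhole principle, each cluster contains a late follower. Since the rows are distinct, Lemma 2 shows that early nodes from different clusters have different competitor labels. Hence $\mathbf z'=\mathbf z$ on early nodes, after relabeling. In the subnetwork of early nodes, any two interacting clusters see each other. Lemma 3, applied to this subnetwork, gives $\mathbf f'=\mathbf f$ after translation.

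If only one row is nonzero, there are no twins and Theorem 1 finishes the proof. Otherwise, each cluster $k$ with a nonzero row interacts with another cluster. Lemma 1(a) then gives $v'_{j_k}>v'_{i_k}$, where $j_k$ is a latest early node of $\mathcal C_k$.

Let $i$ be late and put $w_i=v'_i-v_i$. Lemma 1(b) gives $v'_i\ge v'_{j_k}$ whenever $k\sim z_i$. From $\lambda_{i,j_k}$ we obtain

$$f_{z_i,k}=S^{w_i}f_{z'_i,k}\quad\text{for all }k,\tag{7}$$

where both sides vanish if $k\not\sim z_i$. Under (a), this forces $z'_i=z_i$.

For late nodes $i\sim j$, two uses of (7) give $f_{z_i,z_j}=S^{w_i+w_j}f_{z'_i,z'_j}$. Substituting into (1) yields

$$v_i\vee v_j=(v_i-w_j)\vee(v_j-w_i).\tag{8}$$

Under (b), equation (8) for the pair $(j,l)$ gives $w_j\ge0$. Then $v_i-w_j<v_j$, and (8) for $(i,j)$ gives $w_i=0$. By (7) and the distinctness of the rows, $z'_i=z_i$.

Finally, suppose that $z'_i=z_i$ and (2) holds. If $i$ is late, its row is nonzero and (7) gives $w_i=0$. If $i$ is early, all three nodes in (2) are early, and Step 5 above applies. The construction in Step 5 also shows that (2) is necessary. □

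**S2. Proof of Theorem 3.** Positive constants $c,C$ depend only on $(\mathbf f,\nu,T)$ and may change between occurrences. Throughout, $p$ is large.

LEMMA 4. *With probability tending to one, the clustering step finds $K$ clusters and misclassifies at most $pe^{-cn}$ nodes.*

PROOF. Fix a fold. Put $\Lambda_{x,y}(t)=\int_0^t\lambda_{x,y}$ and $G_x=(\Lambda_{x,x_j}(lT/L))_{j,l}$. By the Cauchy–Schwarz inequality, $\Lambda$ is Hölder continuous of order $1/2$ in $t$ and in both shifts.

*Denoising.* We use Theorem 2.1 of Le, Levina and Vershynin (2017). Let $A$ be the adjacency matrix of a graph on $m$ vertices with independent edges, and let $d=m\max_{i,j}\mathbb EA_{i,j}$. With probability at least $1-1/m$, any reduction of the edge weights incident to at most $10m/d$ vertices gives a matrix $A'$ with $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt d+\sqrt{d'})$. Here $d'$ is the maximum degree of $A'$.

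Condition on the types and fix $l$. We have $d\le n$. By Chernoff's and Markov's inequalities, at most $m/n$ degrees exceed $3n$, except with probability $ne^{-n}$. So the trimmed matrix satisfies $\|A'-P\|_{\rm op}\le C\sqrt n$, where $P=(\rho\Lambda_{x_i,x_j}(lT/L))_{i,j}$ includes its diagonal. This holds for all $l$ except with probability $L(m^{-1}+ne^{-n})=o(1)$.

Let $R=\lceil\sqrt n\rceil$. Rounding the shifts to $\lfloor R/K\rfloor$ grid points gives a matrix $P_0$ of rank at most $R$ with $\|P-P_0\|_F\le CnR^{-1/2}$. The best approximation $\hat P$ of $A'$ satisfies $\|\hat P-P_0\|_F^2\le2\langle A'-P_0,\hat P-P_0\rangle$. Hence

$$\|\hat P-P_0\|_F\le2\sqrt{2R}\,\|A'-P\|_{\rm op}+2\|P-P_0\|_F\le Cn^{3/4}.$$

It follows that $m^{-1}\sum_i\|\hat G_i-G_{x_i}\|^2\le Cn^{-1/2}=C\eta^7$. Call $i\in\mathcal W$ *good* if $\|\hat G_i-G_{x_i}\|\le\eta$. At most $C\eta^5m$ nodes are not good.

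*Prototypes.* By uniform continuity and the law of large numbers, $\|G_x-G_{x'}\|^2$ converges in probability, uniformly in $x,x'$, to

$$\frac1T\int\!\!\int_0^T\{\Lambda_{x,y}(t)-\Lambda_{x',y}(t)\}^2\,dt\,\nu(dy).$$

By B1, B3, continuity and compactness, this limit is bounded away from zero when $x,x'$ lie in different clusters. With probability tending to one, the $K$ connected curves $\Gamma_q=\{G_{(q,v)}:v\in[a_q,b_q]\}$ are therefore at distance at least some fixed $\gamma>0$ from each other.

The empirical distribution functions of the shifts have error $O_P(p^{-1/2})=o_P(\eta^3)$. So we may also assume that each subinterval of $[a_q,b_q]$ of length $\eta^3$ contains the shifts of at least $c\eta^3m$ good nodes of $\mathcal C_q$. Their arrays are within $3\eta$ of each other, and hence are dense. Thus every $G_x$ is within $2\eta$ of a dense array and within $8\eta$ of a prototype. Conversely, a dense array is within $3\eta$ of the array of a good node, and so within $4\eta$ of a curve.

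The closed balls of radius $8\eta$ around the prototypes near $\Gamma_q$ cover this connected curve, and each of them meets it. These prototypes therefore form one component, and different curves give different components. Good nodes receive correct labels, so the matching of folds is correct. There are at most $\eta^{-4}$ prototypes, since their balls of radius $3\eta$ are disjoint.

*Classification.* Condition on the types and edges within $\mathcal W$, and on the type $x$ of a node $i$ in the fold. Let $g$ be a prototype within $8\eta$ of $G_x$, and let $g'$ be a prototype of another component. Then

$$\|Y_i-g'\|^2-\|Y_i-g\|^2\ge\gamma^2/2+2\langle Y_i-G_x,g-g'\rangle.$$

The inner product is a sum of $m$ independent centered terms, each bounded by $C/n$, with total variance at most $C/n$. Bernstein's inequality and a union bound show that $i$ is misclassified with probability at most $\eta^{-4}e^{-cn}$. Markov's inequality completes the proof, with a smaller $c$. □

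Let $\tilde u_{i,k}$ be the statistic (4) computed with the true clusters. Let $V_q$ have the law of a shift in cluster $q$, and put $\psi_q(u)=\mathbb E(V_q\vee u)$. By B1,

$$\psi_q'(u)=\Pr(V_q\le u)\ge c(u-a_q),\qquad a_q\le u\le T.\tag{9}$$

LEMMA 5. *Let $z_i=q\sim k$, $a=a_q\vee a_k$ and $h=(v_i-a)\vee n^{-1/4}$. Then*

$$\mathbb E\big(|\tilde u_{i,k}-u_{i,k}|\,\big|\,x_i\big)\le C\big(n^{-1/2}h^{-3/4}+n^{-1}h^{-3}\big).$$

PROOF. All expectations are conditional on $x_i$. Put $\bar v=v_i\vee a$. For a partner $j\in\mathcal C_k$ of $i$, write

$$t_{i,j}=u_{i,k}+(v_j-\bar v)_++\epsilon_j.$$

Condition further on all types, the edge set and the times of edges not incident to $i$. The list in (4) is then fixed, and the $\epsilon_j$ are independent, centered and bounded. Let $W_s$ be their partial sums along the list, stopped at its end.

*Downward error.* The bias $(v_j-\bar v)_+$ is nonnegative, and $u_{i,k}\le T$. Group the values of $s$ into ranges $[d,2d)$, where $d\le n$ is a power of two. The inequality $(x-y)_+\le x^4/y^3$ for $x\ge0$, $y>0$, together with Doob's inequality, gives

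$$\mathbb E(u_{i,k}-\tilde u_{i,k})_+\le\sum_d\frac{\mathbb E\max_{s<2d}W_s^4}{d\,(nd)^{3/4}}\le C\sum_d d^{1/4}n^{-3/4}\le Cn^{-1/2}.$$

*Upward error.* Let $J_0$ contain the partners $j\in\mathcal C_k$ of $i$ with $v_j\le a+h/2$, and take $s=\lfloor\mathbb E|J_0|/2\rfloor$. By B1, $cnh\le s\le n$. Since $|J_0|$ is binomial, the event $|J_0|<s$ has probability at most $C/(nh)\le Cn^{-1/2}$, and on it the error is at most $T$.

Outside this event, let $J$ contain the first $s$ nodes of the list. Then

$$\tilde u_{i,k}-u_{i,k}\le\frac{|W_s|+(ns)^{1/4}}s+\frac1s\sum_{j\in J}(v_j-\bar v)_+.\tag{10}$$

The first term has mean at most $Cn^{1/4}s^{-3/4}\le Cn^{-1/2}h^{-3/4}$.

For the second term, put $\zeta_j=v_j-a-h/2$. The number $a+h-\bar v$ lies in $[0,h]$, and it vanishes unless $h=n^{-1/4}$. Hence

$$(v_j-\bar v)_+\le n^{-1}h^{-3}+\zeta_j\mathbf I(\zeta_j>h/2).\tag{11}$$

Write $\sigma_j=\mu_{q,k}+\psi_q(v_j)+\xi_j$. The probability of an edge does not depend on the shifts. So, given $x_j$ and the edge between $i$ and $j$, the score averages independent bounded variables of mean $\mu_{q,k}+\psi_q(v_j)$, and their number is binomial with mean at least $cn$. The conditional mean of $\xi_j^2$ is therefore at most $C/n$.

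Since $|J_0|\ge|J|$, there is an injection $j\mapsto j'$ from $J\setminus J_0$ to $J_0\setminus J$, and necessarily $\sigma_j\le\sigma_{j'}$. By (9),

$$\xi_{j'}-\xi_j\ge\psi_q(v_j)-\psi_q(a+h/2)\ge c\zeta_j^2.$$

Thus $\zeta_j\le C(\xi_j^2+\xi_{j'}^2)/\zeta_j^3$ on $J\setminus J_0$, and

$$\sum_{j\in J}\zeta_j\mathbf I(\zeta_j>h/2)\le C\sum_{j:\,\zeta_j>h/2}\frac{\xi_j^2}{\zeta_j^3}+\frac C{h^3}\sum_{j\in J_0}\xi_j^2.$$

The first sum on the right runs over all partners of $i$ in $\mathcal C_k$ with $\zeta_j>h/2$, so the right side no longer involves the sorting. Its mean is at most

$$C\int_{h/2}^\infty\zeta^{-3}\,d\zeta+\frac{Cs}{nh^3}\le\frac{Cs}{nh^3}.$$

Combining this with (10) and (11) proves the lemma. □

PROOF OF (E1). *Estimated clusters.* Let $D_j$ count the nodes within graph distance two of $j$. The network is dominated by an Erdős–Rényi graph with edge probability $\rho$, so $\mathbb ED_j^2\le Cn^4$. By Lemma 4 and the Cauchy–Schwarz inequality, the sum of $D_j$ over misclassified nodes is $o_P(p/n)$. This sum bounds the number of edges with a misclassified endpoint. It also bounds the number of nodes with $\hat u_{i,k}\ne\tilde u_{i,k}$, because (4) uses only labels within distance two of $i$.

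The bound in Lemma 5 is always at most $Cn^{-1/4}$, and its integral over $v_i\in[a,T]$ is at most $Cn^{-1/2}$. Hence, for $q\sim k$,

$$\frac1p\sum_{i\in\mathcal C_q}|\hat u_{i,k}-u_{i,k}|=O_P(n^{-1/4}),\qquad\frac1p\sum_{i\in\mathcal C_q:\,v_i\ge a_k}|\hat u_{i,k}-u_{i,k}|=O_P(n^{-1/2}).\tag{12}$$

In particular, $\bar u_{q,k}\to\mu_{q,k}+\psi_q(a_k)$ in probability. A nonzero block contains of order $pn$ edges, and $V_q\vee a_k$ is nonconstant exactly when $b_q>a_k$. So Step 4 of the algorithm is correct with probability tending to one.

*Offsets.* If $q$ sees $k$, then $a_k<\psi_q(a_k)<b_q$. For each vertex $q$ of $\mathcal H$, (12) therefore shows that $B_q$ differs by $o_P(p)$ nodes from

$$B_q^*=\{i\in\mathcal C_q: v_i\ge\psi_q(a_k)\text{ for all }k\text{ seen by }q\}.$$

This set has size of order $p$. On it, $u_{i,k}-u_{i,k'}=\mu_{q,k}-\mu_{q,k'}$ for all $k,k'$ seen by $q$. By the second part of (12), the estimated differences have average error $O_P(n^{-1/2})$ on $B_q^*$. At least three quarters of these errors are at most four times their average. Hence the median over $B_q$ has error $O_P(n^{-1/2})$.

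The blocks seen from one vertex of $\mathcal H$ are mutually linked, adjacent vertices share a block, and every nonzero block is seen from some vertex. Since $\mathcal H$ is connected, the spanning tree exists. Thus $\hat\mu_{q,k}=\mu_{q,k}-\delta+O_P(n^{-1/2})$, where $\delta$ is the true mean of the block on which $\hat\mu$ was set to zero.

*Shifts.* The quantity minimized in Step 6 equals $\psi_q(a_q\vee a_k)+\delta+o_P(1)$. By (9), $k(q)$ minimizes $a_q\vee a_k$ over $k\sim q$ with probability tending to one. Then $v_i\ge a_{k(q)}$ for all $i\in\mathcal V_+\cap\mathcal C_q$, and (12) gives the second part of (3).

*Intensities.* For nodes whose cluster has a nonzero row, put $v_i^\circ=v_i\vee a_{k(z_i)}$. The minimizing property of $k(q)$ gives $v_i^\circ\vee v_j^\circ=v_i\vee v_j$ whenever $i\sim j$. The errors $|\hat v_i-v_i^\circ-\delta|$ are bounded and have average $O_P(n^{-1/4})$. The sum of squared degrees is $O_P(pn^2)$. By the Cauchy–Schwarz inequality,

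$$\sum_{\text{edges }\{i,j\}}\big|(\hat v_i\vee\hat v_j)-(v_i\vee v_j)-\delta\big|=O_P(pn^{7/8}).$$

Moving one residual in Step 7 by $w$ changes $\hat f_{q,k}$ by at most $2L|w|/(\rho M_{q,k})$ in $L^1$, and $\rho M_{q,k}$ has order $pn$. Therefore $S^\delta\hat f_{q,k}$ is within $O_P(Ln^{-1/8})$ of the estimator computed from the true clusters and shifts. Given the types, the mean of that estimator is a moving average of $f_{q,k}$ of width $1/L$, which converges to $f_{q,k}$ in $L^1$. Its integrated variance is $O_P(L/(pn))$, and its support is bounded. This proves the first part of (3). □

PROOF OF (E2). Choose $q$ that sees some $k$, and a nondegenerate closed interval $B$ of types in cluster $q$ whose shifts exceed $a_k$. Fix $i\ne j$, and condition on $z_i=q$ and on all other types. Changing $v_i$ by $w$ affects only the edges at $i$, and leaves their probabilities unchanged. The squared Hellinger distance between the two laws of the network is thus at most $Cnw^2$. For $w=c_0n^{-1/2}$ with $c_0$ small, their total variation distance is at most $1/2$.

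Regard $\hat v_i-\hat v_j+v_j$ as an estimator of $v_i$. Its probabilities of erring by at least $w/2$ under the two laws sum to at least $1/2$. Integrating with B1 gives

$$\Pr\big\{x_i,x_j\in B,\ |(\hat v_i-v_i)-(\hat v_j-v_j)|\ge w/2\big\}\ge c$$

for all $i\ne j$. If the second quantity in (3) were $o_P(n^{-1/2})$, the fraction of such pairs would tend to zero in probability, and hence in mean. This is a contradiction. □

PROOF OF (E3). Apply the construction in the second half of the proof of Lemma 3, translating the shift distributions of the clusters in $Q$. It maps the types bijectively and preserves every $\lambda_{x,y}$, so it preserves the law of the network. As shown there, all but finitely many small values of $\varepsilon$ give a matrix that is not equivalent to $\mathbf f$. □
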